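# A Short Proof of the Γ-Robust Counterpart Theorem for Linear Complementarity Problems with Box Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the vector of a linear complementarity problem (LCP) varies in a box and that at most Γ of its entries deviate at once, where Γ is a positive integer. Krebs and Schmidt showed that minimizing the worst-case gap is then equivalent to a quadratic program with linearly many variables and constraints. Their proof uses an exact linear programming relaxation and strong duality. We give a proof that uses neither. It consists of two elementary inequalities, which a classical threshold choice turns into equalities. The same argument describes all optimal auxiliary variables. It also yields the counterparts for box uncertainty in the matrix and for independent box uncertainties in the vector and the matrix. Positive semidefiniteness is used only for the convexity of these counterparts.

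*2010 Mathematics Subject Classification.* 90C33, 90C34.

*Key words and phrases.* Linear complementarity problems, Γ-robustness, Robust counterparts, Sum of largest entries.

## 1. Introduction

Equilibria of markets, games, and traffic networks are often modeled by linear complementarity problems [5]. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, such a problem asks for a point $x\ge 0$ with $Mx+q\ge0$ whose gap $x^\top(Mx+q)$ vanishes. If the data depend on a parameter $u$ from an uncertainty set $\mathcal U$, a single point rarely solves all instances. One therefore considers the worst-case gap problem

$$
\min_{x\ge0}\ \max_{u\in\mathcal U}\ x^\top\bigl(M(u)x+q(u)\bigr)
\quad\text{s.t.}\quad M(u)x+q(u)\ge0\ \text{ for all }u\in\mathcal U. \tag{1}
$$

Xie and Shanbhag [10] derived tractable reformulations of (1) for several convex uncertainty sets. Krebs and Schmidt [7] studied the Γ-robust model of Bertsimas and Sim [2, 3], in which at most Γ parameters leave their nominal values. Ellipsoidal uncertainty is treated in [6].

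The central result of [7], Theorem 3.2 there, is a compact reformulation of (1) for box uncertainty in $q$. Its proof moves the objective into the constraints and replaces a maximum over subsets by a linear program, citing [3] for the exactness of this step. It then forms the dual program and applies strong duality. The more general Lemma 3.1 of Adelhütte and Liers [1] is also proved by relaxation and dualization.

The contribution of this note is a direct proof of the theorem, under its original assumptions and without appeal to any other result. We write down the auxiliary variables of the reformulation and check that they work. The check also determines all their optimal values, and it carries over to box uncertainty in $M$.

The underlying scalar identity, (4) below, is classical, and so is the choice of the Γ-th largest entry as a threshold. See Ogryczak and Tamir [8] and, for the conditional value-at-risk, Rockafellar and Uryasev [9]. In robust optimization, such thresholds are obtained after dualizing in [2, Theorem 3] and [1, Lemma 3.2]. Closest to our verification is the truncation argument for Ky Fan norms in Bhatia's book [4, Chapter IV]. Our proof is simpler than the published proofs of the LCP theorem that we know of. It does not improve on that textbook argument for the scalar identity, which it adapts.

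Section 2 contains the proof of the main theorem. Section 3 treats uncertainty in $M$, Section 4 combines the two cases, and Section 5 concludes. We write $[n]:=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $M_{i,\cdot}$ for the $i$th row of $M$. Positive semidefinite matrices need not be symmetric. Theorem and equation numbers of [7] refer to its version of February 5, 2020.

## 2. Γ-Uncertainty in $q$

Let $M\in\mathbb R^{n\times n}$ and $\bar q\in\mathbb R^n$ be arbitrary, let $0\le\bar u\in\mathbb R^n$, and let $\Gamma\in[n]$. We consider $q(u):=\bar q+u$ with $u$ in

$$
\mathcal U_{\Gamma,\bar u}:=\{u\in\mathbb R^n: -\bar u\le u\le\bar u,\ u\text{ has at most }\Gamma\text{ nonzero entries}\}.
$$

Fix $x\ge0$. Among the deviations supported in a set $I$, the vector $\sum_{i\in I}\bar u_ie_i$ maximizes the gap, and its negative minimizes every entry of $Mx+q(u)$. Hence, (1) becomes

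$$
\begin{aligned}
\min_{x\ge0}\quad & x^\top Mx+x^\top\bar q+\max_{I\subseteq[n],\,|I|\le\Gamma}\ \sum_{i\in I}\bar u_ix_i\\
\text{s.t.}\quad & Mx+\bar q\ge\sum_{i\in I}\bar u_ie_i\quad\text{for all }I\subseteq[n],\ |I|\le\Gamma.
\end{aligned} \tag{2}
$$

**Theorem 2.1** (Krebs and Schmidt [7, Theorem 3.2])**.** *Problem (2) is equivalent to*

$$
\begin{aligned}
\min_{x,\alpha,\beta\ge0}\quad & x^\top Mx+x^\top\bar q+\Gamma\alpha+\sum_{i\in[n]}\beta_i\\
\text{s.t.}\quad & Mx+\bar q\ge\bar u,\\
&\alpha+\beta_i\ge\bar u_ix_i,\quad i\in[n].
\end{aligned} \tag{3}
$$

*That is, $x$ solves (2) if and only if $(x,\alpha,\beta)$ solves (3) for some $\alpha\in\mathbb R$ and $\beta\in\mathbb R^n$.*

*Proof.* Row $i$ of the constraints of (2) is most restrictive for $I=\{i\}$. Thus, these constraints amount to $Mx+\bar q\ge\bar u$.

Fix $x\ge0$ and put $a_i:=\bar u_ix_i\ge0$. We claim that

$$
\max_{|I|\le\Gamma}\ \sum_{i\in I}a_i
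=\min\Bigl\{\Gamma\alpha+\sum_{i\in[n]}\beta_i:\ \alpha,\beta\ge0,\ \alpha+\beta_i\ge a_i\text{ for }i\in[n]\Bigr\}. \tag{4}
$$

Every admissible $I$ and every admissible $(\alpha,\beta)$ satisfy

$$
\sum_{i\in I}a_i\ \le\ \sum_{i\in I}(\alpha+\beta_i)\ \le\ \Gamma\alpha+\sum_{i\in[n]}\beta_i. \tag{5}
$$

Now let $I$ index $\Gamma$ largest entries of $a$, with ties broken arbitrarily. Let $\alpha$ be the smallest of these entries and set $\beta_i:=\max\{a_i-\alpha,0\}$. This pair is admissible, with $\alpha+\beta_i=a_i$ on $I$ and $\beta_i=0$ outside $I$. Both inequalities in (5) are therefore equalities, which proves (4).

Consequently, (2) and (3) admit the same points $x$, and at each of them the objective of (2) is the attained minimum over $(\alpha,\beta)$ of the objective of (3). Hence, the two problems have the same optimal points $x$. □

If $M$ is positive semidefinite, (3) is a convex quadratic program. The proof above used nothing about $a$ except $a\ge0$, so (4) holds for every nonnegative vector. Its equality case also gives all solutions of (3).

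**Corollary 2.2.** *Let $x$ solve (2). Denote the numbers $a_i=\bar u_ix_i$ in nonincreasing order by $a_{(1)},\dots,a_{(n)}$, and set $a_{(n+1)}:=0$. Then $(x,\alpha,\beta)$ solves (3) if and only if*

$$
a_{(\Gamma+1)}\le\alpha\le a_{(\Gamma)}\qquad\text{and}\qquad\beta_i=\max\{a_i-\alpha,0\},\quad i\in[n].
$$

*In particular, $x$ determines $(\alpha,\beta)$ if and only if $a_{(\Gamma)}=a_{(\Gamma+1)}$.*

*Proof.* Let $I$ index $\Gamma$ largest entries of $a$. An admissible pair is optimal exactly if (5) holds with equality for this $I$. This means $\beta_i=a_i-\alpha$ on $I$ and $\beta_i=0$ outside $I$. A pair of this form is admissible exactly if $\alpha\ge0$, $\alpha\le a_i$ on $I$, and $\alpha\ge a_i$ outside $I$. □

For instance, Example 3.10 of [7] has $\Gamma=1$ and $a=(21,0,100)^\top$ and exhibits two optimal pairs. By the corollary, the full set consists of $\alpha\in[21,100]$ and $\beta=(0,0,100-\alpha)^\top$.

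## 3. Γ-Uncertainty in $M$

Now let $q\in\mathbb R^n$ be certain and let $M(u):=\bar M+\sum_{\ell\in[L]}u_\ell M^\ell$ with arbitrary $\bar M,M^1,\dots,M^L\in\mathbb R^{n\times n}$. For $0\le\bar u\in\mathbb R^L$ and $\Gamma\in[L]$, the uncertainty set is

$$
\mathcal U^+_{\Gamma,\bar u}:=\{u\in\mathbb R^L: 0\le u\le\bar u,\ u\text{ has at most }\Gamma\text{ nonzero entries}\}.
$$

The coefficients of $u$ in (1) can now be negative. This requires no new argument.

**Lemma 3.1.** *For every $c\in\mathbb R^L$,*

$$
\max_{u\in\mathcal U^+_{\Gamma,\bar u}}u^\top c
=\min\Bigl\{\Gamma\alpha+\sum_{\ell\in[L]}\beta_\ell:\ \alpha,\beta\ge0,\ \alpha+\beta_\ell\ge\bar u_\ell c_\ell\text{ for }\ell\in[L]\Bigr\}.
$$

*Proof.* Apply (4) to $a_\ell:=\max\{\bar u_\ell c_\ell,0\}$. The left-hand sides agree because $a_\ell$ is the maximum of $u_\ell c_\ell$ over $u_\ell\in[0,\bar u_\ell]$. The right-hand sides agree because $\alpha+\beta_\ell\ge0$. □

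**Theorem 3.2.** *For $\mathcal U=\mathcal U^+_{\Gamma,\bar u}$, Problem (1) is equivalent, in the sense of Theorem 2.1, to*

$$
\begin{aligned}
\min_{x,\alpha,\beta,\gamma,\delta\ge0}\quad & x^\top\bar Mx+x^\top q+\Gamma\alpha+\sum_{\ell\in[L]}\beta_\ell\\
\text{s.t.}\quad &\alpha+\beta_\ell\ge\bar u_\ell\,x^\top M^\ell x, &&\ell\in[L],\\
&\bar M_{i,\cdot}x+q_i\ge\Gamma\gamma_i+\sum_{\ell\in[L]}\delta_{i\ell}, &&i\in[n],\\
&\gamma_i+\delta_{i\ell}\ge-\bar u_\ell M^\ell_{i,\cdot}x, &&i\in[n],\ \ell\in[L].
\end{aligned} \tag{6}
$$

*If $\bar M$ and all $M^\ell$ are positive semidefinite, then (6) is convex.*

*Proof.* Fix $x\ge0$. Row $i$ of the constraints of (1) states that $\bar M_{i,\cdot}x+q_i\ge\max_{u\in\mathcal U}u^\top c$ for $c_\ell:=-M^\ell_{i,\cdot}x$. By Lemma 3.1, this holds exactly if some $\gamma_i,\delta_{i\ell}\ge0$ satisfy the last two constraints of (6) for this $i$. So both problems admit the same points $x$.

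Lemma 3.1 with $c_\ell:=x^\top M^\ell x$ shows that the worst-case gap at $x$ is the attained minimum over $(\alpha,\beta)$ of the objective of (6). The equivalence follows. Under the additional assumption, all quadratic forms in (6) are convex, and hence so is the problem. □

**Remark 3.3.** (i) This contains Theorem 4.2 of [7], where semidefiniteness is also assumed for the equivalence; see Remark 4.3 there. That the assumption can be dropped also follows from the duality-based Lemma 3.1 of [1].

(ii) In the entrywise model of [7, Theorem 4.1], each row $i$ has its own budget $\Gamma_i\in[n]$ and bounds $\bar u_{ij}\ge0$. That theorem follows in the same way. For each $i$, apply (4) to $(\bar u_{ij}x_ix_j)_{j\in[n]}$ in the objective and to $(\bar u_{ij}x_j)_{j\in[n]}$ in the constraint, keeping $x\ge0$.

## 4. Γ-Uncertainty in $q$ and $M$

Finally, let $M(u)$ be as in Section 3 and let $q(v):=\bar q+v$. We assume that $u\in\mathcal U^+_{\Gamma_M,\bar u}$ and $v\in\mathcal U_{\Gamma_q,\bar v}$ vary independently, where $\bar u,\bar v\ge0$, $\Gamma_M\in[L]$, and $\Gamma_q\in[n]$.

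**Theorem 4.1.** *For $\mathcal U=\mathcal U^+_{\Gamma_M,\bar u}\times\mathcal U_{\Gamma_q,\bar v}$, Problem (1) is equivalent to*

$$
\begin{aligned}
\min\quad & x^\top\bar Mx+x^\top\bar q+\Gamma_M\alpha_M+\sum_{\ell\in[L]}\beta_{M,\ell}+\Gamma_q\alpha_q+\sum_{i\in[n]}\beta_{q,i}\\
\text{s.t.}\quad &\alpha_q+\beta_{q,i}\ge\bar v_ix_i, &&i\in[n],\\
&\alpha_M+\beta_{M,\ell}\ge\bar u_\ell\,x^\top M^\ell x, &&\ell\in[L],\\
&\bar M_{i,\cdot}x+\bar q_i-\bar v_i\ge\Gamma_M\gamma_i+\sum_{\ell\in[L]}\delta_{i\ell}, &&i\in[n],\\
&\gamma_i+\delta_{i\ell}\ge-\bar u_\ell M^\ell_{i,\cdot}x, &&i\in[n],\ \ell\in[L],
\end{aligned} \tag{7}
$$

*where all variables $x,\alpha_M,\beta_M,\alpha_q,\beta_q,\gamma,\delta$ are nonnegative. If $\bar M$ and all $M^\ell$ are positive semidefinite, then (7) is convex.*

*Proof.* Row $i$ of the constraints of (1) is most restrictive for $v=-\bar v_ie_i$. The constraints are thus those of Theorem 3.2 with $q=\bar q-\bar v$.

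By independence, the worst-case gap is the nominal gap plus a maximum over $v$ plus a maximum over $u$. By (4) and Lemma 3.1, these maxima are the attained minima over $(\alpha_q,\beta_q)$ and $(\alpha_M,\beta_M)$ of the corresponding terms in (7). Equivalence and convexity follow as before. □

**Remark 4.2.** This is Theorem 5.1 of [7] with one correction. The last constraint of (7) is missing from display (31) in the version cited, and it cannot be omitted. To see this, take $n=L=2$, $\Gamma_M=\Gamma_q=1$, and

$$
\bar M=I_{2\times2},\quad M^1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad M^2=0,\quad \bar u=-\bar q=(1,1)^\top,\quad\bar v=0.
$$

All three matrices are positive semidefinite. Without the last constraint, $x=(1,1)^\top$ is optimal with value $0$. However, the first entry of $M(u)x+\bar q$ equals $-1$ for $u=e_1$.

## 5. Conclusion

For box uncertainty and positive integer budgets, the Γ-robust counterparts of [7] all follow from the two inequalities in (5) and their equality case. The proof needs no linear programming relaxation, no integrality property, and no duality theorem. It gives the optimal auxiliary variables explicitly and uses semidefiniteness only for convexity. We have not revisited the results of [7] on $\ell_1$-norm uncertainty or on the existence and uniqueness of an optimal $x$.

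## References

[1] D. Adelhütte and F. Liers. *Γ-counterparts for robust nonlinear combinatorial and discrete optimization.* 2023. arXiv:2304.01688.

[2] D. Bertsimas and M. Sim. "Robust discrete optimization and network flows." In: *Mathematical Programming* 98 (2003), pp. 49–71.

[3] D. Bertsimas and M. Sim. "The Price of Robustness." In: *Operations Research* 52.1 (2004), pp. 35–53.

[4] R. Bhatia. *Matrix Analysis.* Springer, 1997.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* SIAM, 2009.

[6] V. Krebs, M. Müller, and M. Schmidt. "Γ-robust linear complementarity problems with ellipsoidal uncertainty sets." In: *International Transactions in Operational Research* (2021). DOI: 10.1111/itor.12988.

[7] V. Krebs and M. Schmidt. "Γ-robust linear complementarity problems." In: *Optimization Methods and Software* (2020). DOI: 10.1080/10556788.2020.1825708.

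[8] W. Ogryczak and A. Tamir. "Minimizing the sum of the $k$ largest functions in linear time." In: *Information Processing Letters* 85.3 (2003), pp. 117–122.

[9] R. T. Rockafellar and S. Uryasev. "Optimization of conditional value-at-risk." In: *Journal of Risk* 2.3 (2000), pp. 21–41.

[10] Y. Xie and U. V. Shanbhag. "On Robust Solutions to Uncertain Linear Complementarity Problems and their Variants." In: *SIAM Journal on Optimization* 26.4 (2016), pp. 2120–2159.
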